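\documentclass[prl,twocolumn,amsmath]{revtex4}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\em Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Zipf's law as a stable phase of local dynamics,\\ without fine-tuning or external hidden variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zipf's law for the joint states of many variables means that entropy equals energy over an extensive range. Short-range equilibrium systems can do this only at exceptional parameter values, whereas systems driven by a fluctuating hidden input do it generically. We prove that neither tuning nor an input is necessary. We construct a noisy, synchronously updated, finite-range cellular automaton in three dimensions that organizes itself into a Zipfian state from any initial condition. In every large box, the law holds to leading exponential order over all but a prescribed small fraction of the possible values of the log-rank. It survives every sufficiently small change of the local transition probabilities, including changes that differ from site to site. The result covers the stationary state, and long time averages, on $L\times w\times w$ tori with $w\ge\ln L$. Our bound on the organization time is exponential in $w$, and so polynomial in the volume on the thinnest of these tori. The rule is engineered, with a large alphabet and weak noise.
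\end{abstract}

\maketitle

Retinal recordings and antibody repertoires give distributions over the states $\bs$ of many variables with a common feature \cite{tkacik,antibody,mora}. When the states are listed from most to least likely, the probability and the rank $r(\bs)$ approximately obey Zipf's law,
\begin{equation}
P(\bs)\propto 1/r(\bs).
\label{zipf}
\end{equation}
Mora and Bialek gave this a thermodynamic reading \cite{mora}. Set
\begin{equation}
E(\bs)=-\ln P(\bs),\quad S(E)=\ln\#\{\bs:E(\bs)\le E\}.
\end{equation}
For $N$ variables, Eq.~(\ref{zipf}) then becomes $S(E)=E+o(N)$ over an extensive range of energies, which is an extreme form of criticality.

In short-range equilibrium this requires tuning, for a classical reason \cite{israel}. Take a translation-invariant, finite-range Hamiltonian on a torus, linear in finitely many couplings. The limit of $N^{-1}\ln Z$ is convex in the couplings, so it is differentiable almost everywhere. Where it is differentiable, $E/N$ concentrates at one value with exponentially small tails. But $S(E)=E+o(N)$ gives probability $e^{-o(N)}$ to every part of a range of $E/N$. The Zipfian couplings therefore have measure zero.

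Schwab, Nemenman and Mehta showed that averaging over an unobserved fluctuating variable removes the need for tuning \cite{snm}, and Aitchison, Corradi and Latham extended their argument \cite{acl}. Reference~\cite{snm} also mentions another possibility, that a system organizes itself into such a state \cite{btw}. The standard models of self-organized criticality do not show that this can happen robustly. They rely on conservation laws or on infinitely slow driving, which are themselves special conditions \cite{gls,dmvz}. Rigorous examples use these ingredients \cite{arw} or a global feedback \cite{cerf}, and concern other signatures of criticality. The closest work is that of Ngampruetikorn, Nemenman and Schwab, who found that global oscillatory dynamics can play the part of the hidden variable \cite{nns}. To our knowledge, it has remained open whether local noisy interactions alone can produce Zipf's law on an open set of parameters.

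We show that they can. Let each site of $\Lambda=\Z_L\times\Z_w^2$ hold a symbol from a finite alphabet $\cA$. A {\em rule} $\phi(c|y)$ is the probability that a site takes the value $c$, given the previous configuration $y$ in the cube of radius $3$ around it. All sites are updated simultaneously and independently. Given a reference rule $\phi^\circ$ and $\eps>0$, call a family of rules $(\phi_v)_{v\in\Lambda}$ {\em admissible} if
\begin{equation}
\left|\frac{\phi_v(c|y)}{\phi^\circ(c|y)}-1\right|<\eps\quad\text{for all }v,c,y.
\label{admissible}
\end{equation}
Let $W\subseteq\Lambda$ be a box of $N$ sites, possibly the whole torus. Let $P$ be the law of the configuration $\bs$ in $W$ at a time drawn uniformly from $\{0,\dots,T-1\}$. The largest possible log-rank is $S_0=N\ln|\cA|$.

\begin{theorem}\label{main}
For every $\eta\in(0,1/2)$ there are a finite alphabet $\cA$, a strictly positive rule $\phi^\circ$ and $\eps>0$ with the following property. Take any sequence of tori with $w\ge\ln L$, of admissible families, of initial distributions, of times $T\ge\eps^{-2w}$, and of boxes whose three sides tend to infinity.

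(a) Uniformly over states with $\eta\le\ln r(\bs)/S_0\le1-\eta$,
\begin{equation}
\ln P(\bs)=-\ln r(\bs)+o(N).
\end{equation}

(b) For $\eta\le u<u'\le1-\eta$, all limit points of
\begin{equation}
\frac{P\big(uS_0\le\ln r(\bs)\le u'S_0\big)}{u'-u}
\end{equation}
lie in $[1-\eta,1+\eta]$. The same holds with $E(\bs)$ in place of $\ln r(\bs)$.
\end{theorem}

Part (a) is Zipf's law in the sense of Refs.~\cite{mora,snm}. Part (b) adds that equal extensive ranges of log-rank carry nearly equal probability, as they do under Eq.~(\ref{zipf}). The stationary state is included, since it may be taken as the initial distribution. Neither $\phi^\circ$ nor $\eps$ depends on the system size. Nothing is conserved, because all transitions have positive probability, and Eq.~(\ref{admissible}) imposes no symmetry.

The construction starts from Toom's stable two-dimensional memories \cite{toom,bg} and from their stacking by G\'acs and Reif \cite{gr}. Such a stack protects a state that has been prepared, and the self-organizing automaton of G\'acs likewise starts from a specified homogeneous state \cite{gacs}. A finite noisy system eventually loses any prepared state, so we must control what replaces it. We couple the memories only through their noise levels. A fixed ratio of local error rates then becomes a ratio of collective switching rates that diverges with $w$. We use this hierarchy to run a program that writes, and keeps repairing, a pattern whose phase acts as a hidden variable.

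Below, constants $C$ do not depend on $\eps$, $L$, $w$ or the admissible family. We take $\eps$ small and $L,w$ large. We write $f\lesssim g$ for $f\le C^wg$. Since $w\ge\ln L$, every polynomial in $L$ and $w$ is $\lesssim1$. We use two time scales,
\begin{equation}
B=3w,\qquad M=\lceil\eps^{-0.6w}\rceil .
\end{equation}

{\em A simple model: one bit --- }A {\em sheet} is an array of bits on $\Z_w^2$, updated by Toom's min-max map
\begin{equation}
f(X)(x,y)=\min_{b\in\{0,1\}}\max_{a\in\{0,1\}}X(x+a,y+b).
\end{equation}
Each space-time point $z=(x,y,t)$ carries an independent uniform variable $U_z\in[0,1]$. An {\em error} reverses the output of $f$ at $z$ when $U_z<p_z$. Here $p_z$ may depend on everything sampled earlier, in this sheet or elsewhere, subject to
\begin{equation}
\tfrac12\eps^{41/40}\le p_z\le2\eps .
\label{noise}
\end{equation}
Call $z$ a {\em fault} if $U_z<3\eps$. Faults are independent, and every error is a fault.

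Let $F_0(A)$ be the set of $(x,y)$ such that $A$ meets $\{x,x+1\}\times\{y+b\}$ for both $b=0$ and $b=1$. Let $F_1$ be its mirror image under $x\leftrightarrow y$. If $X$ deviates from the constant $s\in\{0,1\}$ on $A$, then $f(X)$ deviates from $s$ only within $F_s(A)$. We give the arguments for $F=F_0$, and all definitions include their mirror images.

For a set $\Gamma$ of faults at positive times, consider
\begin{equation}
A_t=F(A_{t-1})\cup\Gamma_t ,
\label{grow}
\end{equation}
where $\Gamma_t$ is the slice of $\Gamma$ at time $t$. When $A_0=\emptyset$, write $A_t[\Gamma]$ for the solution, and write $A^*_t$ if $\Gamma$ consists of all faults. Call a set $A$ {\em thin} if the solution with $A_0=A$ and all faults satisfies
\begin{equation}
\Pr(A_B\ne A^*_B)\le\eps^{w/2}.
\end{equation}
Subsets of thin sets are thin. A sheet is {\em $s$-clean} if its set of deviations from $s$ is thin for $F_s$.

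We need a version of Toom's contours \cite{toom}, close to the Toom cycles of Ref.~\cite{sst}. A {\em step} with integer labels $a,b\ge0$ and $|d|\le a+b+1$ displaces a point by $(d,1-a,a-b)$. Its {\em gain} is $1-(a+b)/2$. This is the increase of the height $y+t/2$ before reduction modulo $w$. A walk with $n$ steps and total gain at least $-n$ has $\sum(a+b)\le4n$, so at most $C^n$ such walks start from a given point.

A {\em cycle} is a closed walk with distinct points. Its gain is a multiple of $w$, and we call it {\em winding} if the gain is positive. A winding cycle has at least $w$ points. Hence the probability that a winding cycle of faults meets a given time slice is at most
\begin{equation}
w^2\sum_{n\ge w}(C\eps)^n\lesssim\eps^w .
\label{wind}
\end{equation}
Within a set that has no winding cycle, erasing loops from a walk cannot lower its gain.

Now let $z$ be a point of $A_t$ in Eq.~(\ref{grow}). Unless $z$ is in $\Gamma$ or at time $0$, choose two parents for it in $A_{t-1}$, the first in its own row and the second in the row above. Repeating this gives a finite binary tree, in which a point may occur many times. List the leaves in order. Two consecutive leaves are reached from their common branch point by the paths ``first, then second $a$ times'' and ``second, then first $b$ times.'' They therefore differ by a step with labels $a,b$. If the last and first leaves have depths $a'$ and $b'$, a {\em closing step} with labels $a'+1,b'+1$ leads from the last to the first. We obtain a closed walk through the leaves, the {\em contour} of $z$. It closes before reduction modulo $w$, so its gain is zero.

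Contours will be used in two ways. First, call $z$ {\em suspect} if, for some $n\ge1$, a cycle of $n$ faults with nonnegative gain lies within sup-distance $3n$ of $z$. For each $n$ this has probability at most $(C\eps)^n$. Every fault is suspect. If $\Gamma$ has no winding cycle, then every point of $A_t[\Gamma]$ is suspect. To see this, erase loops between the first and last leaves of its contour. The remaining cycle has nonnegative gain, so $\sum(a+b+1)\le3n$, which bounds its distance from $z$.

In particular, a given site lies in $A^*_B$ with probability $O(\eps)$. A sheet therefore cannot be both $0$-clean and $1$-clean, since a given bit would then very likely take both values at time $B$.

Second, consider a part of the contour of a point at time $t+B$. Call it {\em long} if it contains the closing step, starts and ends at a common time $t'\le t$, has gain at least $-w$, and in between visits only faults from a set with no winding cycle. Erase loops separately on the two sides of the closing step. The result has $\sum a=\sum b>B$ and gain $n-\sum a\ge-w$, where $n$ is its number of steps. So $n>2w$ and $t'\ge t-2n$, and the walk contains at least $(n-1)/2$ distinct faults. For given $t$, a long part thus exists with probability at most
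\begin{equation}
\sum_{n>2w}w^2(2n+1)C^n(3\eps)^{(n-1)/2}\lesssim\eps^w .
\label{long}
\end{equation}

The next lemma says that a clean sheet needs about $w$ errors to change, while an arbitrary sheet needs only $w/2$ to become clean. It holds conditionally on the past, with any stopping time as time $0$.

\begin{lemma}\label{sheet}
(a) Let a sheet be $s$-clean at time $0$, and let $t\ge B$. Let $\Gamma$ consist of the faults in $[1,B]$ and the errors in $(B,t]$ that produce $1-s$. The probability that $\Gamma$ has no winding cycle and the sheet is not $s$-clean at time $t$ is $\lesssim\eps^{w/2}$. Hence the sheet fails to be $s$-clean at time $t$ with probability $\lesssim t\eps^w+\eps^{w/2}$.

(b) A sheet with a full row of zeros is $0$-clean $B$ steps later with probability at least $3^{-w}$. The same holds for a full column of ones and $1$-cleanness.

(c) From any state, a sheet fails to be clean at time $M$ with probability $\lesssim\eps^{0.47w}$.
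\end{lemma}

\pf (a) Except with probability $\eps^{w/2}$, the deviations at time $B$ lie in $A^*_B$, and then those at time $t$ lie in $A_t[\Gamma]$. So it is enough to show
\begin{equation}
\Pr(\Gamma\text{ has no winding cycle},\ A_t[\Gamma]\text{ not thin})\lesssim\eps^{w/2}.
\label{thin}
\end{equation}
Suppose that $\Gamma$ has no winding cycle, and add to it all faults in $(t,t+B]$. Suppose also that the resulting set at time $t+B$ exceeds the one generated by the added faults alone. Then the contour of some point at time $t+B$ visits a time $t'\le t$. Either this contour is long, or a winding cycle meets $(t,t+B]$. By Eqs.~(\ref{wind}) and (\ref{long}), the two suppositions hold together with probability $\lesssim\eps^w$. The added faults are independent of $\Gamma$, so Markov's inequality gives Eq.~(\ref{thin}).

(b) Let the zero row be $y=0$. Run Eq.~(\ref{grow}) with all faults, taking $A_0$ to be rows $1,\dots,w-1$. An {\em excursion} is a walk from a time-$0$ point in row $y$ to one in row $y'$, with $1\le y,y'\le w-1$, whose other points are faults in $[1,B]$. Its gain is $y'-y+kw$ for an integer $k$. Call it a {\em bridge} if $k\ge1$ and its faults are distinct.

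A bridge with $n$ steps has $n\ge w+1-y\ge2$. So there are at most $wnC^n$ candidate bridges with $n$ steps, and each requires $n-1$ faults. Decreasing events of independent variables are positively correlated \cite{harris}. Hence there is no bridge with probability at least
\begin{equation}
\exp\Big[-2w\sum_{n\ge2}nC^n(3\eps)^{n-1}\Big]\ge2^{-w}.
\end{equation}

Suppose that there is no bridge and no winding cycle in $[1,B]$. By loop erasure, every excursion then has $k\le0$. The contour of any $z\in A_B\setminus A^*_B$ visits time $0$, so it splits into excursions. Their values of $k$ sum to zero, so each is zero. The excursion containing the closing step thus has gain greater than $-w$, and is long. By Eqs.~(\ref{wind}), (\ref{long}) and (\ref{thin}), the set $A_B$ equals $A^*_B$ and is thin with probability at least $2^{-w}-C^w\eps^{w/2}\ge3^{-w}$.

(c) Whatever $X$ is, $f(X)$ has a row that is at least half zeros or a column that is at least half ones. By Eq.~(\ref{noise}), errors complete this line with probability $\gtrsim\eps^{41w/80}$. By (b), every block of $B+1$ steps therefore ends with a clean sheet with conditional probability $\gtrsim\eps^{41w/80}$. Divide the $\lceil\eps^{-0.53w}\rceil$ steps before time $M-B$ into such blocks. Since $41/80<0.53$, they all fail with probability at most $\eps^w$. Apply (a) from the end of the first successful block. \done

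{\em A generic model: interacting bits --- }Consider a ring of $L$ cells, each holding a fixed number $K$ of logical bits. In a logical configuration $\xi$, assign to the flip of each bit $\alpha$ a {\em level} $j\in\{1,\dots,5\}$. The assignment is translation invariant and depends only on cells within distance $2$, but for now is otherwise arbitrary. The bits of those cells, other than $\alpha$, are the {\em controllers} of $\alpha$.

Represent every bit of cell $i$ by a sheet in the layer $\{i\}\times\Z_w^2$. Under $\phi^\circ$, the bits at a site are updated independently. In sheet $\alpha$, an error producing the value $s$ at $(x,y,t)$ has probability
\begin{equation}
\eps^{\gamma_j},\qquad\gamma_j=1+j/200 .
\end{equation}
Here $j$ is the level of flipping $\alpha$ to $s$ when its controllers have the values that their sheets hold at $(x,y,t-1)$.

We use two copies of this stack. The first is at rest. The second advances by one layer at each time step, and its sheets keep their labels as they move. This gives a rule of radius $3$. One bit of each cell is called its {\em output}. Each site also holds a {\em readout} symbol in $\{0,\dots,Q-1\}$, so that $|\cA|=4^KQ$. The {\em ideal} readout is a fresh uniform symbol if the two new output bits at the site differ, and is $0$ if they agree. Under $\phi^\circ$ the readout is ideal with probability $1-\eps$ and uniform otherwise. This rule is strictly positive.

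For an admissible family, sample the bits at each site one at a time, and then the readout. Each conditional probability is within a factor $(1+\eps)/(1-\eps)$ of its reference value. So the error probabilities lie between $\frac12\eps^{\gamma_j}$ and $2\eps^{\gamma_j}$, and Eq.~(\ref{noise}) holds. The readout can be sampled using a fair $Q$-sided die and one more uniform variable, so that it is ideal unless that variable is below $3\eps$. In defining faults and suspect points, we treat these last variables as the noise of one more sheet in each layer.

Suspect points in one sheet can make errors in another more likely. The following bound shows that this effect is small.

\begin{lemma}\label{spread}
Let $\Pi$ be a finite set of points $(x,y,t)$ with at most $20n$ points in any ball of radius $6n$, for all $n\ge1$. Attach a bounded number of sheets to each point. The probability that every point is suspect in one of its sheets is at most $(2\eps^{1/40})^{|\Pi|}$.
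\end{lemma}

\pf On this event each $z\in\Pi$ has a witnessing cycle in a ball of radius $3n_z$ around it. Select disjoint balls greedily, largest first. The doubled balls cover $\Pi$, so the selected ones have $\sum n_z\ge|\Pi|/20$. Events in disjoint balls are independent. Summing $\prod(C\eps)^{n_z}$ over the selected points, radii and sheets gives at most $\eps^{|\Pi|/40}[1+C\sum_{n\ge1}(C\sqrt\eps)^n]^{|\Pi|}$. \done

Say that a state of the lattice {\em carries} $\xi$, a logical configuration of both copies, if every sheet $\alpha$ is $\xi_\alpha$-clean. Let $\xi^\alpha$ be $\xi$ with bit $\alpha$ flipped, and put
\begin{equation}
\lambda_j=M\eps^{\gamma_jw},\qquad\delta=\lambda_{j+1}/\lambda_j=\eps^{w/200}.
\end{equation}
Note that $\lambda_5\ge\eps^{0.425w}$, which is much larger than $\eps^{0.47w}$.

\begin{lemma}\label{rates}
From any initial state, the state at time $M$ carries some configuration, except with probability $\lesssim\eps^{0.47w}$. If the initial state carries $\xi$, then the state at time $M$

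(a) carries a configuration differing from $\xi$ in two or more bits with probability $\lesssim\eps^{w/2}$;

(b) carries $\xi^\alpha$ with probability $\lesssim\lambda_j$ and $\gtrsim\lambda_j$, where $j$ is the level of that flip in $\xi$.
\end{lemma}

\pf The first claim follows from Lemma~\ref{sheet}(c), as there are $O(L)$ sheets. Faults in different sheets are independent. So the probability that two sheets both have winding cycles of faults in $[1,M]$ is $\lesssim(M\eps^w)^2\lesssim\eps^{0.8w}$. With Lemma~\ref{sheet}(a), this proves (a).

For the upper bound in (b), put $s=\xi_\alpha$. Discard the following events, whose total probability is $\lesssim\eps^{w/2}$: two sheets have winding cycles of faults in $[1,M]$; some winding cycle of faults meets $[1,B]$; some sheet has deviations outside its $A^*_B$ at time $B$; or the exceptional event of Lemma~\ref{sheet}(a) occurs for $\alpha$ at time $M$. If $\alpha$ changes, it now has a winding cycle of errors producing $1-s$ in $(B,M]$. Its controllers have no winding cycles, so all their deviations in $[B,M]$ are suspect. Thus each point $z$ of the cycle is a fault, and either $U_z<2\eps^{\gamma_j}$ or $z-(0,0,1)$ is suspect in a controller.

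Fix a candidate cycle with $n\ge w$ points and a starting point. Its partial gains lie in $\frac12\Z$, rise by at most $1$ per step, and reach $w$. For $k=0,\dots,w-1$, mark the first point where the partial gain is at least $k$. The gain there is $k$ or $k+\frac12$. Heights in a ball of radius $6n'$ span an arc of length at most $18n'$ modulo $w$, so the ball holds at most $18n'+2\le20n'$ marked points. Lemma~\ref{spread} therefore applies to every subset of the marked points, shifted back by one time step. The controllers' noise is independent of that of $\alpha$. Summing over the subsets, the candidate occurs with probability at most
\begin{equation}
(3\eps)^{n-w}\big(2\eps^{\gamma_j}+6\eps^{41/40}\big)^w\le(3\eps)^{n-w}(8\eps^{\gamma_j})^w .
\end{equation}
There are at most $Mw^2C^n$ candidates, and the sum over $n$ is $\lesssim\lambda_j$.

For the lower bound, fix a line in sheet $\alpha$, a column if $s=0$ and a row if $s=1$. By positive correlation, the sets $A^*_B$ of all the controllers miss this line with probability at least $2^{-5Kw}$. So with probability $\gtrsim1$ the controllers hold their logical values along the line at time $B$. At the next step the whole line takes the value $1-s$ with conditional probability at least $(\eps^{\gamma_j}/2)^w$. By Lemma~\ref{sheet}(b), from any state carrying $\xi$, sheet $\alpha$ is $(1-s)$-clean after $B'=2B+1$ steps with probability at least some $q\gtrsim\eps^{\gamma_jw}$.

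Let $\tau$ be the first multiple of $B'$ at which $\alpha$ is $(1-s)$-clean. At each multiple of $B'$ up to $M$, the state carries $\xi$ with probability at least $3/4$, by Lemma~\ref{sheet}(a). If $\Pr(\tau\le M-B)\le1/4$, it follows that $\Pr(\tau=kB')\ge q/2$ whenever $0<kB'\le M-B$. In either case $\Pr(\tau\le M-B)\gtrsim\lambda_j$. After such a $\tau$, the sheet is $(1-s)$-clean at time $M$ with conditional probability at least $1/2$. The chance that, in addition, another sheet has changed or is not clean is $\lesssim\eps^{0.47w}$, which is negligible. \done

{\em A program that repairs itself --- }Call a flip {\em legal} if no bit in either copy has a lower level. Lemma~\ref{rates} says that the lattice almost always makes legal flips, but says little about which of several legal flips it makes. We now choose levels that give the desired outcome for every legal sequence. The target is the output pattern
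\begin{equation}
i\mapsto\chi(i\theta),\quad\chi(h)=\lfloor2h\rfloor\bmod2,\quad\theta=\frac{\lfloor\sqrt2L\rfloor}{L}.
\label{pattern}
\end{equation}

Level $1$ is used to rewrite the contents of two adjacent cells in one operation. Take a finite list of such rewritings, each assigned level $2$, $3$ or $4$. Besides its content bits, cell $i$ has one {\em request} bit for each rewriting. A request turns on, at the level of its rewriting, when the contents of cells $i,i+1$ match the left side. While it is the only request that is on in cells $i-1,i,i+1$, each content bit of cells $i,i+1$ that differs from the right side flips at level $1$. The request turns off at level $1$ if no such bit remains, or if another request is on in those three cells. All other flips have level $5$.

While any request is on, some flip has level $1$, so no new request can legally turn on. Requests that change contents act on disjoint pairs of cells. Hence all requests are off after $O(L)$ legal flips. From then on, legal flips carry out one rewriting at a time, always one of the lowest available level.

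The content of a cell consists of its output bit, a work symbol, and possibly a finite-state {\em head}. The work symbol holds scratch data, a flag for the edge to the right, and up to $k_0$ units of fuel. A {\em blank} work symbol has empty scratch, flag $0$ and full fuel. A head has a direction and a tank for one unit of fuel. We pad these sets so that every bit string encodes a content. The rewritings are as follows.

{\em Level 2.} A head takes one action of a deterministic program, which may also change scratch and output. It crosses one edge in its direction, reverses, or vanishes. Crossing rightward requires flag $0$ and sets it to $1$. Crossing leftward requires flag $1$ and sets it to $0$. The cell entered must hold no head, and it refills an empty tank if it has fuel. Reversal requires a full tank and empties it. A head whose next action is impossible or undefined vanishes.

{\em Level 3.} A nonblank work symbol becomes blank.

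{\em Level 4.} A head in its initial state appears on a blank cell without a head. We call this a {\em spark}.

A single head on a blank ring marks its starting cell and sweeps around the ring in alternating directions, which is consistent with the flags. One sweep suffices to advance a pointer, to add, subtract or compare binary numbers, or to simulate one step of a Turing machine. The program counts $L$ in $O(L)$ sweeps and computes $m=\lfloor\sqrt2L\rfloor$ in a polylogarithmic number of sweeps. For each $i$ in turn, it updates $im\bmod L$, compares this with $L/2$, and writes the output bit of Eq.~(\ref{pattern}). The head then vanishes. This takes $O(L)$ sweeps in all, so a constant $k_0$ provides enough fuel.

Call a configuration {\em idle} if neither copy has a request, a head or a nonblank work symbol. The lowest level is $4$ in an idle configuration and at most $3$ in any other.

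\begin{lemma}\label{program}
From any configuration, every legal sequence reaches an idle one within $O(L^3)$ flips. From an idle configuration, it makes a spark in one copy. On its return to idle, the output of that copy is a translate of Eq.~(\ref{pattern}) and the other output is unchanged.
\end{lemma}

\pf Every head always has an action. So while heads exist, no fuel is restored and no head is created, and there are only $O(L)$ reversals and vanishings. Between two of these, a copy makes at most $L^2$ crossings. Indeed, if all its heads have the same direction, the flags allow each edge to be crossed only once. Otherwise no head travels farther than $L$, since it cannot pass an opposing head. Once the heads are gone, $O(L)$ rewritings blank the work symbols. A spark in an idle configuration runs the program undisturbed, which gives the second claim. \done

Let $G$ be the set of lattice states that carry an idle configuration in which both outputs are translates of Eq.~(\ref{pattern}). Let $\mu$ be the law of the whole lattice at a uniform time in $\{0,\dots,T-1\}$.

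\begin{theorem}\label{organize}
For small $\eps$, large $L$, $w\ge\ln L$ and $T\ge\eps^{-2w}$, every admissible family and every initial distribution satisfy $1-\mu(G)\le(C\eps^{1/200})^w$.
\end{theorem}

\pf We compare time scales, in the manner of Freidlin and Wentzell \cite{fw}. Observe the lattice every $M$ steps. Suppose it carries a configuration whose lowest level is $j\le4$. By Lemma~\ref{rates}, at the next observation each legal flip has probability $\lambda_j$ up to factors $C^{\pm w}$. All other changes together have probability $\lesssim\delta\lambda_j$. These bounds hold uniformly for as long as the configuration is carried. So the first change takes a mean number of observations $\lesssim1/\lambda_j$. It is a legal flip except with probability $\lesssim\delta$, and it is any specified legal flip with probability $\gtrsim1$.

From an arbitrary state, consider the following course of events. The lattice carries a configuration at the next observation and moves legally to idle. It then runs a spark in the first copy, followed by a spark in the second. By Lemma~\ref{program} this ends in $G$, and it has probability $\gtrsim1$. The mean number of observations until it is completed or first violated is $\lesssim1/\lambda_4$. Repeating the attempt shows that, from any state, the mean number of observations needed to reach $G$ is $\lesssim1/\lambda_4$.

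From a state in $G$, the next observation shows the start of a spark with probability $\lesssim\lambda_4$, and some other change with probability $\lesssim\delta\lambda_4$. A spark followed by legal flips returns to $G$. So the mean number of observations outside $G$ before the next one in $G$ is
\begin{equation}
\lesssim\lambda_4\Big(\frac1{\lambda_3}+\frac{\delta}{\lambda_4}\Big)+\frac{\delta\lambda_4}{\lambda_4}\lesssim\delta .
\end{equation}
Among the first $k$ observations, the mean number outside $G$ is therefore $\lesssim1/\lambda_4+k\delta$. Summing over the $M$ residue classes of time gives $1-\mu(G)\lesssim M/(\lambda_4T)+\delta$. Finally, $M/\lambda_4=\eps^{-1.02w}\le\delta T$. \done

{\em From the pattern to Zipf's law --- }We now prove Theorem~\ref{main}. Fix a large integer $R$. Terms $o(1)$ refer to the sequence in the theorem with $R$ fixed, and we let $R\to\infty$ last.

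Start the dynamics from $\mu$. Its law at time $t$ differs from $\mu$ by at most $t/T$ in total variation. So, up to $o(1)$, we may take $\bs$ to be the configuration in $W$ at time $B+R$. By Theorem~\ref{organize}, we may also assume that the initial state is in $G$. Its two logical outputs, advanced to time $B+R$, have the values $\chi(h_1+i\theta)$ and $\chi(h_2+i\theta)$ in layer $i$. This determines $h=(h_1,h_2)$ among the multiples of $\theta$ modulo $1$. The pair $h$ is independent of the noise after time $0$, and it will be the hidden variable.

For any choice of arcs $I(h_1)$ of the circle,
\begin{equation}
\Pr\big(h_2\in I(h_1)\big)=\big\langle|I(h_1)|\big\rangle+o(1).
\label{uniform}
\end{equation}
To see this, fix $J$. By Lemma~\ref{sheet}(a), with probability $1-o(1)$ the states at the times $B+R+k$, $0\le k<J$, are in $G$ and have phases $(h_1,h_2-k\theta)$. They all have law $\mu$ up to $o(1)$. So the left side of Eq.~(\ref{uniform}) is, up to $o(1)$, the mean fraction of these $k$ for which $h_2-k\theta\in I(h_1)$. Since $\theta\to\sqrt2$, equidistribution gives Eq.~(\ref{uniform}) as $J\to\infty$.

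Next we replace the true process by one with a finite range of dependence. At time $B$, set every sheet equal to its logical value and every readout to $0$. Run for $R$ steps with the same noise, and call the result $Y^h$. Its value at a site depends only on the noise and the starting values within distance $3R$. With probability $1-o(1)$, all deviations from the logical values during $[B,B+R]$ are suspect, both in this run and in the true one.

Compare any two runs with this property that use the same noise. Suppose they disagree at an updated site where their logical values agree. Then some bit deviates in one of the runs, or there is a readout fault, so that point is suspect. The runs must also disagree within distance $3$ one step earlier. Following disagreements backward gives a path of suspect points at distinct times, to which Lemma~\ref{spread} applies. From a given site, such a path with $k$ points exists with probability at most
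\begin{equation}
(7^3\cdot2\eps^{1/40})^k\le\eps^{k/50}.
\label{path}
\end{equation}
In particular, $\bs$ and $Y^h$ differ at any given site with probability at most $\eps^{R/50}+o(1)$.

Pack $W$ with cubes of side $R^2$, and remove from each a boundary layer of thickness $3R$. The remaining set $W_R$ has $N[1-O(1/R)-o(1)]$ sites. Given $h$, the restrictions of $Y^h$ to its cubes are independent. Let $H(h)$ be the Shannon entropy of $Y^h$ on $W_R$, and let $\|\cdot\|$ denote the distance to the nearest integer.

\begin{lemma}\label{entropy}
There is $\kappa=O(\eps^{1/400})$, independent of $R$, such that uniformly in $h$
\begin{equation}
H(h)/N=2\|h_2-h_1\|\ln Q+g(h)+O(1/R)+o(1).
\label{tent}
\end{equation}
The function $g$ may vary along the sequence. It satisfies $|g|\le2\kappa$ and is $\kappa$-Lipschitz in $h_2$ on the whole circle.
\end{lemma}

\pf Call a layer {\em active} if its two logical outputs differ at time $B+R$. By equidistribution, a fraction $2\|h_2-h_1\|+o(1)$ of the layers of $W$ are active.

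Give each site two independent dice $D,D'$ for the last update. In active layers use $D$ for the readout, and in inactive layers use $D'$. Define a field $Z^h$ on $W_R$ with three entries per site. The first records which bits deviate from their logical values. The other two are $(\text{readout},0)$ in active layers and $(D,\text{readout})$ in inactive ones. Thus $Z^h$ is a recoding of $Y^h$, padded with one independent die per inactive site. Writing its entropy as $|W_R|\ln Q+e(h)$, we get
\begin{equation}
H(h)=\#\{\text{active sites of }W_R\}\,\ln Q+e(h).
\end{equation}

By Fano's inequality, two fields that differ at site $v$ with probability $q_v$ have entropies within $C\sum_v\sqrt{q_v}$ of each other. At any site, $Z^h$ equals $(0,D,0)$ except with probability $C\eps+o(1)$. Hence $|e(h)|/N\le C\sqrt\eps+o(1)$.

Now let $h'=(h_1,h_2')$. Let $\ell$ be the distance from $v$ to the nearest layer in which the logical outputs for $h$ and $h'$ differ. If $\ell=0$, the fields $Z^h$ and $Z^{h'}$ differ at $v$ with probability at most $C\eps+o(1)$. A path of disagreements moves at most three layers per step, and the second stack moves one. So if $1\le\ell\le4R$, Eq.~(\ref{path}) applies with $k=\lceil\ell/4\rceil$ and bounds the probability by $\eps^{\ell/200}+o(1)$. If $\ell>4R$, the fields agree at $v$.

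The number of differing layers within $4R$ of $W$, divided by the number of layers of $W$, is $2\|h_2-h_2'\|+o(1)$. Summing over $v$ gives
\begin{equation}
|e(h)-e(h')|/N\le\kappa\|h_2-h_2'\|+o(1)
\end{equation}
with $\kappa=C\eps^{1/400}$. The function $g(h)=\min_{h_2'}[e(h_1,h_2')/N+\kappa\|h_2-h_2'\|]$ is within $o(1)$ of $e(h)/N$ and has the required properties. \done

\begin{lemma}\label{energy}
There are $\beta_R>0$, tending to $0$ as $R\to\infty$, such that $|E(\bs)-H(h)|\le3\beta_RN$ with probability at least $1-\beta_R-o(1)$.
\end{lemma}

\pf We use a standard count of Hamming neighborhoods \cite{shields}. Let $Y$ equal $Y^h$ on $W_R$ and a fixed symbol elsewhere in $W$. By Eq.~(\ref{path}) and Markov's inequality, $\bs$ is within Hamming distance $CN/R$ of $Y$, except with probability $R\eps^{R/50}+o(1)$. Choose $\beta=\beta_R\ge R\eps^{R/50}$ so that balls of this radius have at most $e^{\beta N}$ elements.

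Given $h$, the quantity $-\ln\Pr(Y|h)$ is a sum over cubes of independent terms of bounded variance. So with probability $1-o(1)$, $Y$ lies in the set $\mathcal T_h$ where this quantity is within $\beta N$ of $H(h)$.

The Hamming neighborhood of $\mathcal T_h$ has at most $e^{H(h)+2\beta N}$ elements. Those with $E>H(h)+3\beta N$ have total $P$-probability at most $e^{-\beta N}$. The law of $Y$ depends on $h$ only through the two output patterns within $4R$ layers of $W$. A sequence $\chi(h_1+i\theta)$ has at most $2n$ different restrictions to $n$ given consecutive layers, so there are only polynomially many such laws in $N$. A union bound gives the upper estimate on $E$.

In the other direction, at most $e^{H(h)-3\beta N}$ states have $E<H(h)-3\beta N$. Their Hamming neighborhood has at most $e^{H(h)-2\beta N}$ elements. Given $h$, the probability that $Y$ lies both in this neighborhood and in $\mathcal T_h$ is at most $e^{-\beta N}$. \done

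To finish, choose $Q$ so large that $\ln|\cA|<(1+\eta/4)\ln Q$. Then choose $\eps$ so small that all the estimates above apply and $\kappa<\eta/10$. For fixed $h_1$, the function $2\|h_2-h_1\|\ln Q+g(h)$ is monotone on each of two half-circles, with slopes of magnitude between $2\ln Q-\kappa$ and $2\ln Q+\kappa$. On each it covers $[2\kappa,\ln Q-2\kappa]$. The preimage of a subinterval of length $\Delta$ consists of two arcs, whose total length is between $\Delta/(\ln Q+\kappa/2)$ and $\Delta/(\ln Q-\kappa/2)$.

Combine this with Eq.~(\ref{uniform}) and Lemmas~\ref{entropy} and \ref{energy}, and let $R\to\infty$. This proves Theorem~\ref{main}(b) for the energy, and in fact on the larger range $\eta/2\le u<u'\le1-\eta/2$.

The passage from a broad energy distribution to ranks follows the idea of Refs.~\cite{mora,acl}. We always have $r(\bs)P(\bs)\le1$, that is, $\ln r\le E$. Fix a small $\zeta>0$ and a grid of values $u$ with spacing $\zeta$ in the larger range. The states with $E/S_0\in[u,u+\zeta]$ eventually have total probability at least $\zeta/2$, so there are at least $(\zeta/2)e^{uS_0}$ of them. Every state with $\ln r\le(u-\zeta)S_0$ therefore has $E\le(u+\zeta)S_0$. Thus $0\le E-\ln r\le3\zeta S_0$ throughout the range in (a), which proves (a). Finally,
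\begin{equation}
P(E-\ln r\ge\zeta S_0)\le e^{-\zeta S_0}\sum_{r\le e^{S_0}}\frac1r\to0,
\end{equation}
so (b) also holds for $\ln r$. This completes the proof of Theorem~\ref{main}. \done

{\em Discussion --- }Equality of entropy and energy occupies a set of measure zero among short-range equilibrium models, but a set with nonempty interior among local stochastic dynamics. Zipf's law alone therefore implies neither tuning nor an external input. This remains so when the law is seen in all large regions of a system and persists when the local parameters are perturbed. Telling the explanations apart needs other evidence, such as the manipulation of a candidate input proposed in Ref.~\cite{snm}.

The last step of our argument is the mechanism of Ref.~\cite{snm}: the observed law is a mixture over a variable $h$ that controls the entropy. Here, however, the system creates that variable, sweeps it through its range, and restores it after arbitrary damage. The diverging separation of time scales, which is imposed from outside in sandpile models, also arises internally, through Lemma~\ref{rates}. That lemma holds for any assignment of levels, and the proof of Theorem~\ref{organize} applies to any pattern that a head can write in $O(L)$ sweeps.

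The construction is an existence proof and is not meant as a model of a particular biological system. It uses three dimensions, synchronous updates and very weak noise. It controls probabilities to leading exponential order, and says nothing about ranks below $e^{\eta S_0}$. Our bound on the organization time is polynomial in the volume for $w=\lceil\ln L\rceil$, but exponential in the side length on cubes. We do not know whether a stable Zipfian phase can be reached in polynomial time on cubes, or whether one exists in two dimensions.

\end{document}
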